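# Volume distortion and the complexity of the general split feasibility problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The general split feasibility problem (GSFP) asks for $x$ with $g(x)\in C$ and $Ag(x)\in Q$. We study its cost when $g$ is a $K$-bi-Lipschitz map of $\mathbb R^n$, possibly nonsmooth, whose inverse is unavailable. Let $J$ bound the ratio between values of $|\det Dg|$. If the initial sublevel set of the residual lies within distance $R$ of the starting point, a random search reaches accuracy $\varepsilon$ with $J\cdot\mathrm{poly}(n,K,R/\varepsilon)$ evaluations of the residual. For methods that see only the residual near their query points, the factor $J$ is optimal up to logarithms: for $2\le J\le2^n$ they need $\Omega(J/\log^3J)$ calls, with $K=O(\log^2J)$. Randomization is essential. For smooth volume-preserving maps with any fixed $K>1$, deterministic methods need $2^{\Omega(n)}$ such calls. If they may evaluate $g$ and all its derivatives at points with $b$ binary places, they still need $2^{\Omega(n/b^2)}/n$ calls, for a large absolute constant $K$.

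**MSC:** 90C60; 90C26; 47J25; 68Q17

**Keywords:** general split feasibility problem; hidden convexity; volume distortion; random search; oracle complexity

## 1 Introduction

Preconditioning rests on the idea that a condition number decides how fast a problem can be solved. Wang, Zhou and Zhou [1] applied this idea to a nonlinear extension of the split feasibility problem [2]. Their GSFP is to find

$$x\quad\text{such that}\quad g(x)\in C,\quad Ag(x)\in Q,\tag{1.1}$$

where $C$ and $Q$ are closed convex sets, $A$ is linear, and $g$ is nonlinear. Assuming that $g$ and $g^{-1}$ are continuous, they studied the following preconditioned form of the CQ algorithm [3]:

$$g(x_{i+1})=P_C\big[g(x_i)-\gamma DA^*(I-P_Q)Ag(x_i)\big].\tag{1.2}$$

However, recovering $x_{i+1}$ from (1.2) requires solving an equation $g(x)=y$, which is itself an instance of (1.1). We ask what (1.1) costs without $g^{-1}$, and which quantity then serves as its condition number.

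We work in $\mathbb R^n$, normalize $\|A\|\le1$, and assume that (1.1) is solvable. Its solutions are the minimizers of the residual

$$f=H\circ g,\qquad H(y)=\max\{\operatorname{dist}(y,C),\operatorname{dist}(Ay,Q)\}.\tag{1.3}$$

Here $H$ is convex and 1-Lipschitz, so $f$ is a *hidden convex* function. Global complexity bounds for such functions are known under smoothness [4] and under weak convexity of $f$ [5]. For nondegenerate systems with Lipschitz Jacobian, see [6]. The residual (1.3) can lack all these properties even when $g$ is piecewise linear.

In a different direction, Abbasi-Yadkori, Bartlett, Gabillon and Malek [7] proved rapid mixing of hit-and-run on volume-preserving bi-Lipschitz images of convex bodies, under a curvature assumption on the boundary. They suggested nonconvex optimization as an application. Their link between volume preservation and random walks is the closest antecedent of our upper bound.

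We show that, for a $K$-bi-Lipschitz map $g$, the relevant quantity is the ratio $J$ between values of $|\det Dg|$.

1. If the initial sublevel set lies within distance $R$ of the starting point, $J\cdot\mathrm{poly}(n,K,R/\varepsilon)$ values of $f$ suffice. This holds for every convex 1-Lipschitz $H$, and the ratio needs to be bounded only on small balls (Theorem 3.1).
2. The exponent of $J$ cannot be lowered by any randomized method that uses only local information about $f$ (Theorem 3.2).
3. When $J=1$ and $K>1$ is fixed, deterministic methods with that information need exponentially many calls (Theorem 3.3).
4. For a large constant $K$, a separation persists when $g$ itself can be evaluated. At $\lceil2\log_2n\rceil$ binary places, solving a volume-preserving equation to a small constant accuracy takes polynomially many randomized evaluations, but $2^{\Omega(n/\log^2n)}$ deterministic ones (Theorem 3.4 and Corollary 3.3).

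Exponential gains from randomization are known for volume computation [8, 9] and for Goldstein stationarity [10]. The gains here concern global minimization and well-conditioned equations with a unique solution.

Section 2 fixes the model and collects three propositions. Section 3 contains the algorithm and the lower bounds. Section 4 gives examples and compares the bounds, and Section 5 records what remains open.

## 2 Preliminaries

Norms are Euclidean. A map $g:\mathbb R^n\to\mathbb R^n$ is *$K$-bi-Lipschitz* if

$$K^{-1}\|x-x'\|\le\|g(x)-g(x')\|\le K\|x-x'\|.$$

Such a map is onto, preserves null sets, and is differentiable almost everywhere. Its *volume distortion at scale $r$* is

$$J_g(r)=\sup_x\frac{\operatorname{ess\,sup}_{B(x,r)}|\det Dg|}{\operatorname{ess\,inf}_{B(x,r)}|\det Dg|},\qquad J_g=J_g(\infty)\le K^{2n}.$$

A *shear* $(u,v)\mapsto(u+\phi(v),v)$ with $\phi$ $L$-Lipschitz preserves volume and is $(1+L)$-bi-Lipschitz.

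A *local oracle* for a function returns its germ at the query point. This includes its value and every derivative that exists there. A *$b$-bit oracle* is a local oracle restricted to the points of $2^{-b}\mathbb Z^n$. A method may choose its queries adaptively and compute freely between them. Its output is one of its query points.

All our lower bounds use $C=\mathbb R^n$, $A=I$ and $Q=\{0\}$, so that $f=\|g\|$. In that case $\{f\le f(0)\}\subseteq\bar B(0,2K\|g(0)\|)$.

We use three standard estimates [11, 12]. Let $0\ne x\in\mathbb R^k$ with $k\ge2$. Let $v$ be a uniform unit vector and $V$ a uniform subspace of dimension $d\le k/2$. Then

$$\Pr\{\angle(x,v)\le\alpha\}\le\tfrac12\sin^{k-1}\alpha\quad(\alpha\le\pi/2),\tag{2.1}$$

$$\Pr\{|\langle x,v\rangle|>t\|x\|\}\le2e^{-kt^2/2},\qquad\Pr\{\|P_Vx\|>0.9\|x\|\}\le e^{-d/15}.\tag{2.2}$$

We also use Kirszbraun's theorem [13]: a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant.

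**Proposition 2.1** *An $L$-Lipschitz map from a finite subset of a Euclidean space to a Euclidean space has a $C^\infty$, $2L$-Lipschitz extension that is constant near each point of the subset.*

*Proof* Let $d_0$ be the least distance between the points. Extend the map as a constant on the ball of radius $d_0/4$ around each point. The result is $2L$-Lipschitz. Apply Kirszbraun's theorem, and mollify at radius $d_0/8$. □

The next result is Rubinstein's Euclidean version of the lower bound of Hirsch, Papadimitriou and Vavasis [14].

**Proposition 2.2** ([15], Sections 3 and 4) *There are absolute constants $L_0,q_0\ge1$ and $\varepsilon_1,c_1\in(0,\frac12]$ with the following property. Let $q\ge q_0$. For every deterministic method making at most $2^{c_1q}$ evaluations, there is an $L_0$-Lipschitz map $h:\mathbb R^q\to\bar B(0,1)\subset\mathbb R^q$ such that $\|h(s)-s\|>\varepsilon_1$ at every evaluated point.*

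The cited bound concerns self-maps of a cube in the normalized Euclidean norm. To get this form, scale the cube into the unit ball and precompose with the projection onto it.

**Proposition 2.3** *There is an absolute constant $c_0\in(0,\frac12]$ such that, for $\ell\ge1$ and $k=32\ell$, some $k\times\ell$ matrix $M$ satisfies $\|M\|\le1$ and*

$$\|(Ms)_I\|\ge c_0\|s\|\quad\text{for all }s\in\mathbb R^\ell\text{ and all index sets }I\text{ with }|I|\ge k/16.$$

*Proof* Let $G$ be a standard Gaussian $k\times\ell$ matrix. Then $\|G\|\le3\sqrt k$ with probability at least $3/4$. For a unit vector $s$ and $|I|=2\ell$, bounding the Gaussian density gives

$$\Pr\{\|(Gs)_I\|\le4\tau\sqrt k\}\le(256e\tau^2)^\ell.$$

Sum over at most $2^k$ sets $I$ and a $\tau$-net of the sphere with at most $(3/\tau)^\ell$ points. For a small absolute $\tau$, the sum is below $1/2$. Hence some $G$ with $\|G\|\le3\sqrt k$ has $\|(Gs)_I\|\ge\tau\sqrt k$ for all such $s$ and $I$. Take $M=G/(3\sqrt k)$. □

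## 3 Main results

### 3.1 A random search algorithm

Given $K,J\ge1$ and $0<r\le\varepsilon\le R$, put

$$\beta=\frac4\varepsilon\Big(n+\frac{2K^2R}{r}\log(32J)\Big),\qquad\eta=\frac1{K\beta},\qquad p=\Big\lceil\frac{nr}\eta\Big\rceil,$$

$$L=\beta KR+n\log(K^3\beta R)+6,\qquad N=\lceil144^2p^2JL\rceil.$$

The algorithm is a Metropolis walk. It may use any fixed Borel function $\tilde f$ with $|\tilde f-f|\le1/\beta$.

**Algorithm 3.1** Choose $x_0$ uniformly in $B(0,\eta)$. For $i=0,\dots,N-1$, choose $z$ uniformly in $B(x_i,\eta)$. Set $x_{i+1}=z$ with probability

$$\tfrac12\min\big\{1,e^{\beta(\tilde f(x_i)-\tilde f(z))}\big\},$$

and $x_{i+1}=x_i$ otherwise. Return an iterate with the least value of $\tilde f$.

**Theorem 3.1** *Let $f=H\circ g$, where $H$ is convex and 1-Lipschitz and $g$ is $K$-bi-Lipschitz with $J_g(r)\le J$. Suppose that $\{f\le f(0)\}\subseteq\bar B(0,R)$. With probability at least $2/3$, Algorithm 3.1 returns a point with $f\le\min f+2\varepsilon$. Taking $J\le K^{2n}$, as we always may, it uses $J\cdot\mathrm{poly}(n,K,R/r)$ evaluations.*

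We bound a hitting time by transporting mass downhill, in the spirit of Zhang, Liang and Charikar [16]. Our transport follows straight lines in the variable $g(x)$. The single factor $J$ parallels the perturbation lemma of Holley and Stroock [17], but here only a local bound is assumed.

*Proof* We may assume that $\min f=f(x^*)=0$. Then $\|x^*\|\le R$ and $f(0)\le KR$. If $f(0)\le\varepsilon$, the output has value at most $\varepsilon+3/\beta\le2\varepsilon$. So let $f(0)>\varepsilon$ and $\Omega=\{f>\varepsilon\}$. It suffices to show that some iterate leaves $\Omega$ with probability at least $2/3$.

*Step 1: transport.* Put $y^*=g(x^*)$ and $\rho(x)=\|g(x)-y^*\|$. On $\Omega$ we have $\rho>\varepsilon$ and

$$f(x)/\rho(x)\ge\varepsilon/(2KR).\tag{3.1}$$

This is clear if $\rho(x)\le2KR$. Otherwise, every $y$ on the segment $[y^*,g(x)]$ with $\|y-y^*\|>2KR$ has $\|g^{-1}(y)\|>R$, and so $H(y)>\varepsilon$. Convexity then gives (3.1).

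For $x\in\Omega$ and $0\le t\le t_*=r/(2K)$, define

$$T_tx=g^{-1}\Big(g(x)-t\,\frac{g(x)-y^*}{\rho(x)}\Big).$$

Since $t/\rho\le1/2$, the map $T_t$ is injective and locally bi-Lipschitz. Moreover,

$$\|T_tx-T_sx\|\le K|t-s|\le r/2,\qquad f(T_tx)\le f(x)-tf(x)/\rho(x).$$

Almost everywhere,

$$|\det DT_t(x)|=\Big(1-\frac t{\rho(x)}\Big)^{n-1}\frac{|\det Dg(x)|}{|\det Dg(T_tx)|}\ge J^{-1}e^{-2nt/\rho(x)}.$$

Let $w=e^{-\beta\tilde f}$. On $\Omega$ we have $2n\le\beta f/2$, so (3.1) yields

$$w(T_tx)\,|\det DT_t(x)|\ge e^{-2}J^{-1}e^{\beta\varepsilon t/(4KR)}\,w(x).$$

Changing variables, we obtain for every Borel $\varphi\ge0$

$$\int_\Omega(\varphi\circ T_t)\,w\le8J\,e^{-\beta\varepsilon t/(4KR)}\int_{\mathbb R^n}\varphi\,w.\tag{3.2}$$

By the choice of $\beta$, the factor on the right is at most $1/4$ when $t=t_*$.

*Step 2: a spectral bound.* The transition operator $P$ is self-adjoint on $L^2(w)$. It is positive semidefinite because the walk stays put with probability at least $1/2$. With $V_\eta=\operatorname{vol}B(0,\eta)$,

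$$\mathcal E(u):=\langle u,(I-P)u\rangle_w=\frac1{4V_\eta}\iint_{\|x-z\|\le\eta}(u(x)-u(z))^2\min\{w(x),w(z)\}\,dx\,dz.$$

Let $u\in L^2(w)$ vanish outside $\Omega$, and put

$$G(x)=V_\eta^{-1}\int_{B(x,\eta)}(u(x)-u(z))^2\,dz.$$

The weight $w$ changes by a factor of at most $e^3$ over distance $\eta$, so $\int Gw\le81\,\mathcal E(u)$.

If $\|x-x'\|\le\eta/n$, then $B(x,\eta)\cap B(x',\eta)$ contains a ball of radius $\eta(1-\frac1{2n})$, whose volume is at least $V_\eta/2$. Averaging over this ball gives

$$(u(x)-u(x'))^2\le4G(x)+4G(x').$$

Apply this to $T_{t_i}x$ and $T_{t_{i+1}}x$, where $t_i=it_*/p$, and use (3.2). In the norm of $L^2(\Omega,w)$ we get

$$\|u\circ T_{t_{i+1}}-u\circ T_{t_i}\|^2\le72^2J\,\mathcal E(u),\qquad\|u\circ T_{t_*}\|\le\tfrac12\|u\|.$$

Since $T_0$ is the identity, the triangle inequality gives $\frac12\|u\|\le72p\sqrt{J\mathcal E(u)}$. Hence $P_\Omega=1_\Omega P1_\Omega$ has norm at most $1-\lambda$, where $\lambda=(144^2p^2J)^{-1}$.

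*Step 3: the hitting time.* The law of $x_0$ has density $u_0=1_{B(0,\eta)}/(V_\eta w)$ with respect to $w\,dx$, and $\|u_0\|_w^2\le e^{\beta KR+2}/V_\eta$. Let $V_1$ be the volume of the unit ball. By (3.1) and $\beta\varepsilon\ge4n$,

$$\|1_\Omega\|_w^2\le e\int e^{-\beta\varepsilon\|x-x^*\|/(2K^2R)}\,dx=e\,n!\,V_1\Big(\frac{2K^2R}{\beta\varepsilon}\Big)^n\le e\,V_1(K^2R)^n.$$

Therefore

$$\Pr\{x_0,\dots,x_N\in\Omega\}=\langle u_0,P_\Omega^N1_\Omega\rangle_w\le e^{(L-3)/2-\lambda N}<\tfrac13.\qquad\square$$

If $g$ can be evaluated, the dependence on the accuracy becomes logarithmic. Finding a point of $C\cap A^{-1}Q$ is a convex problem that needs no evaluation of $g$.

**Corollary 3.1** *Let $g$ be $K$-bi-Lipschitz with $J_g\le J$, and let $y^*\in C\cap A^{-1}Q$ be given, with $\|g(0)-y^*\|\le1$. For $0<\varepsilon\le1/2$, a point with $\|g(x)-y^*\|\le\varepsilon$ can be found with $J\cdot\mathrm{poly}(n,K)\log(1/\varepsilon)$ evaluations of $g$ in expectation.*

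*Proof* Take $H(y)=\|y-y^*\|$. From a point with value $s$, run Algorithm 3.1 centred there, with $R=2Ks$ and with accuracy and scale both equal to $s/4$. The value is halved with probability at least $2/3$. Repeat failed runs. □

### 3.2 Optimality of the factor $J$

**Theorem 3.2** *Let $0<\delta\le1/10$, $J\le2^n$ and $1\le N\le\delta^3J^{1-4\delta}/160$. Consider any randomized method making $N$ calls to a local oracle for $f=\|g\|$. There is a $7\delta^{-2}$-bi-Lipschitz map $g$ of $\mathbb R^n$, with $J_g\le J$ and $\|g(0)\|\le3$, such that with probability at least $3/4$ every query has $f\ge1$.*

Hiding a cone at a point that cannot be located exactly is an idea of Kornowski and Shamir [18]. We realize it by a change of variables whose volume distortion is nearly the reciprocal of the cone's angular measure.

*Proof* Put $a=2/\cos2\delta$, $J'=\delta^3J/40$ and $k=\lfloor\log_aJ'\rfloor+2$. Then $2\le k\le n$. Fix a unit vector $v\in\mathbb R^k$. We build three homeomorphisms of $\mathbb R^k$.

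*Step 1: opening a cone.* Let $\vartheta:[0,\pi]\to[0,\pi]$ be continuous and equal to the identity outside $[\frac\pi2-2\delta,\frac{5\pi}6]$. On that interval let it have two linear pieces, meeting at

$$\vartheta\big(\tfrac{5\pi}6-\delta\big)=\tfrac\pi2-\delta.$$

Its slopes lie in $[\delta/2,2/\delta]$. On the interval we have $\sin\theta\ge1/2$ and $\frac\pi2-2\delta\le\vartheta(\theta)\le\theta$. Hence

$$\cos2\delta\le\sin\vartheta(\theta)/\sin\theta\le2.$$

Let $\Theta$ replace the angle $\theta=\angle(x,v)$ by $\vartheta(\theta)$, keeping $\|x\|$ and the direction of the component orthogonal to $v$. The singular values of $D\Theta$ are $1$, $\vartheta'$ and $\sin\vartheta/\sin\theta$, the last with multiplicity $k-2$. Thus $\Theta$ is $(2/\delta)$-bi-Lipschitz and $J_\Theta\le4\delta^{-2}a^{k-2}$.

*Step 2: making the residual radial.* Write $x=tv+x_\perp$ with $x_\perp\perp v$, and put $\rho=\|x_\perp\|$. Set $S(x)=\psi(t,\rho)v+x_\perp$, where

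$$\psi(t,\rho)=\sqrt{1+2\|x\|+t^2}\qquad\text{for }t\ge\rho\tan\delta.$$

Continue $\psi$ with slope 1 in $t$ for smaller $t$. In the displayed region, $1+t\le\psi\le1+\|x\|$ and $\partial_t\psi=(t/\|x\|+t)/\psi$. It follows that $\sin\delta\le\partial_t\psi\le1$ and $|\partial_\rho\psi|\le1$ almost everywhere.

So $S$ is 2-Lipschitz, $S^{-1}$ is $(2/\delta)$-Lipschitz, and $J_S\le2/\delta$. Let $Z_v$ be the closed cone of half-angle $\frac\pi6+\delta$ around $-v$. The map $\Theta$ sends its complement into $\{t\ge\rho\tan\delta\}$, and therefore

$$\|S\Theta x\|=1+\|x\|\qquad(x\notin Z_v).\tag{3.3}$$

*Step 3: hiding the vertex.* Take independent uniform signs $s_1,s_2,\dots$, and put $z_j=2\sum_{i\le j}s_i4^{-i}$ for $0\le j\le\infty$. The intervals $[z_j-4^{-j},z_j+4^{-j}]$ are nested. Define $\phi$ to be the identity outside $[-1,1]$, set

$$\phi(z_j\pm4^{-j})=\pm4^{-j},\qquad\phi(z_\infty)=0,$$

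and interpolate linearly. Its slopes lie in $[3/5,3]$. At any point other than $z_\infty$, its germ is determined by finitely many signs. Let $\Phi$ apply $\phi$ to the first coordinate.

On $\mathbb R^k\times\mathbb R^{n-k}$, put $g(x,x')=(S\Theta\Phi x,x')$. This map is $7\delta^{-2}$-bi-Lipschitz, $\|g(0)\|\le3$, and $J_g\le40\delta^{-3}a^{k-2}\le J$.

*Step 4: comparison.* Fix the random choices of the method and run it on

$$f_0(x,x')=\big((1+\|\Phi x\|)^2+\|x'\|^2\big)^{1/2}\ge1.$$

A query with first coordinate different from $z_\infty$ has only countably many possible answers. So, up to and including the first query with first coordinate $z_\infty$, all queries lie in a fixed countable set. Since the law of $z_\infty$ has no atoms, almost surely every query has $\Phi x\ne0$.

This run does not depend on $v$. Choose $v$ uniformly. By (2.1), the probability that some query has $\Phi x\in Z_v$ is at most

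$$N(\tfrac12+\delta)^k\le Na^{-(1-4\delta)k}\le NJ'^{-(1-4\delta)}\le\tfrac14.$$

The first inequality uses $\log(1+2\delta)\le2\delta$ and $-\log\cos2\delta\le4\delta^2$. Outside this event, (3.3) shows that $f$ and $f_0$ have the same germ at every query, so the two runs agree. Averaging gives a fixed choice of $v$ and of the signs with the required property. □

**Corollary 3.2** *For $2\le J\le2^n$, methods with a local oracle for $f$ need $\Omega(J/\log^3J)$ calls on instances with $J_g\le J$, accuracy $1/2$, and $K,R=O(\log^2J)$. No such method has complexity $J^{1-\gamma}\,\mathrm{poly}(n,K,R/\varepsilon)$ for a fixed $\gamma>0$.*

*Proof* Take $\delta=1/(10+\log J)$ and $R=6K$. For the second assertion, take $J=2^n$. □

### 3.3 Deterministic methods that evaluate the residual

**Theorem 3.3** *Let $n\ge2$, $0<\delta\le1$ and $1\le N\le\frac12e^{\delta^2n/900}$. Consider any deterministic method making $N$ calls to a local oracle for $f=\|g\|$. There is a $C^\infty$, volume-preserving, $(1+\delta)$-bi-Lipschitz map $g$ with $\|g(0)\|=1$ such that every query has $f\ge1$.*

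*Proof* Answer a query $x$ with the germ of $z\mapsto\|z-x+\sqrt{1+\|x\|^2}\,e_1\|$. Let $x_i$ be the distinct queries together with the origin, and put $\tau=\delta/15$. By (2.2), some unit vector $v$ satisfies $|\langle x_i-x_j,v\rangle|\le\tau\|x_i-x_j\|$ for all $i,j$.

Let $\Pi$ be the projection onto $v^\perp$ and $t_i=\langle x_i,v\rangle$. The assignment $\phi(\Pi x_i)=t_i+\sqrt{1+t_i^2}$ is $3\tau$-Lipschitz. Extend it by Proposition 2.1. The shear $g_0(x)=x-\phi(\Pi x)v$ is $(1+6\tau)$-bi-Lipschitz and is a translation near each $x_i$. It satisfies $\|g_0(x_i)\|^2=1+\|x_i\|^2$.

Choose skew-symmetric matrices $X_i$ with $\|X_i\|\le\pi$ and $e^{X_i}e_1=g_0(x_i)/\|g_0(x_i)\|$. In small disjoint balls around the $x_i$, define

$$U(x)=x_i+e^{s(\|x-x_i\|)X_i}(x-x_i),$$

and let $U$ be the identity elsewhere. Here $s$ is smooth, equals 1 near zero, vanishes near the radius of the balls, and satisfies $|ts'(t)|\le\tau$. Such a function exists because $\int_0dt/t$ diverges.

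The map $U$ rotates spheres, so it preserves volume. It is $(1+\pi\tau)$-bi-Lipschitz. Hence $g=g_0\circ U$ is $(1+\delta)$-bi-Lipschitz. Near $x_i$ it equals $g_0(x_i)+e^{X_i}(x-x_i)$, so its norm has the announced germ. □

Searching a net of at most $(1+4K^2)^n$ points halves the residual $\|g\|$. The deterministic complexity of this task is therefore $2^{\Theta(n)}$ for every fixed $K>1$.

### 3.4 Deterministic methods that evaluate $g$

Now the method sees the whole vector $g(x)$. The answers must avoid a ball and remain bi-Lipschitz on adaptively chosen points.

**Theorem 3.4** *There are absolute constants $K_0\ge1$ and $c>0$ with the following property. Let $n\ge2$ and $b\ge1$ be integers, and let $1\le N\le2^{cn/b^2}/n$. Consider any deterministic method making $N$ calls to a $b$-bit oracle for $g$. There is a $C^\infty$, volume-preserving, $K_0$-bi-Lipschitz map $g$ with $\|g(0)\|\le K_0$ such that every query has $\|g\|\ge1/K_0$.*

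We start from the map $x-h(x)$ of Proposition 2.2, which need not be injective. As in reversible computation [19], we store the lost information $h(x)$ in another block of coordinates. Making room in that block loses new information, of half the amplitude, which we store in the next block. After $b+O(1)$ blocks, the loss is below the grid spacing.

Below, $\kappa$ denotes an absolute constant that may change from line to line. Fix $M$ from Proposition 2.3 and an $L_0$-Lipschitz map $h:\mathbb R^q\to\bar B(0,1)$ with $q\le\ell$. Shorter vectors are padded with zeros before $M$ is applied. Call an input *regular* if every evaluation of $h$ made for it has $\|h(s)-s\|>\varepsilon_1$. Put

$$\nu_w(x)=\#\{i:\operatorname{dist}(x_i,\mathbb Z)\le w\}.$$

**Lemma 3.1** *There are an absolute constant $w_0\in(0,\frac14]$ and a $\kappa$-Lipschitz map $s:\mathbb R^k\to\mathbb R^q$, computed with two evaluations of $h$, such that $\|s\|\le\sqrt k/64$ and*

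$$\nu_{w_0}(x-Ms(x))\le11k/32\quad\text{for every regular }x.$$

*Proof* Given $\alpha\le1$ and $w\le1/4$, put

$$\rho=w\sqrt k/32,\qquad w'=c_0\varepsilon_1w/256,\qquad\zeta=2w'\sqrt k.$$

Call $(x,s)\in\mathbb R^k\times\mathbb R^q$ *bad* if

$$\nu_w(x)\le\alpha k,\qquad\|s\|\le\rho,\qquad\nu_{w'}(x-Ms)>\big(\tfrac\alpha2+\tfrac1{16}\big)k.$$

We claim that any two bad pairs satisfy

$$c_0\|s-s'\|\le\|x-x'\|+\zeta.\tag{3.4}$$

This is clear if $\|x-x'\|>\rho$. Otherwise $v=x-Ms$ and $v'=x'-Ms'$ lie within $2\rho$ of $x$. Each of them therefore differs from $x$ by more than $w/2$ in at most $k/64$ coordinates.

Let $I$ consist of the indices with $\operatorname{dist}(v_i,\mathbb Z)\le w'$ and $|v_i-x_i|\le w/2$. Define $I'$ in the same way from $v'$ and $x$. Both sets have more than $(\frac\alpha2+\frac1{32})k$ elements, and both lie in the set counted by $\nu_w(x)$. Hence $|I\cap I'|\ge k/16$.

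For $i\in I\cap I'$, the integers nearest to $v_i$ and $v_i'$ are within $1/4$ of $x_i$, so they coincide. Thus $|v_i-v_i'|\le2w'$. Since $M(s-s')=(x-x')-(v-v')$, Proposition 2.3 gives (3.4).

Take a maximal $\zeta$-separated set of first components of bad pairs, and assign to each one a bad partner. By (3.4), this assignment is $(2/c_0)$-Lipschitz. Its Kirszbraun extension $\xi$ does not depend on $h$, and

$$\|\xi(x)-s\|\le4\zeta/c_0=\varepsilon_1\rho\quad\text{for every bad }(x,s).$$

Put $\tilde s(x)=\rho\,h(\xi(x)/\rho)$. If $(x,\tilde s(x))$ were bad, then $h$ would move $\xi(x)/\rho$ by at most $\varepsilon_1$. This is excluded for regular $x$.

Apply the construction first with $(\alpha,w)=(1,\frac14)$. Then apply it to $x-M\tilde s(x)$ with $(\frac9{16},w')$. The sum of the two corrections is the required $s$. □

We write $\Delta$ for the difference between the values at two inputs.

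**Lemma 3.2** *Let $\ell'\le\ell$. There are $\kappa$-Lipschitz maps $a:\mathbb R^k\to\mathbb R^k$ and $\Gamma:\mathbb R^k\to\mathbb R^{\ell'+q}$, computed together with two evaluations of $h$, with $\|a(x)-x\|\le2\sqrt k$ and $\|\Gamma\|\le\sqrt k/32$, such that the following holds. For any two inputs $(x,\gamma)$ with $x$ regular, $\gamma\in\mathbb R^{\ell'}$ and $\|\gamma\|\le\sqrt k/16$, the outputs $y=a(x)+M\gamma$ satisfy*

$$\|\Delta\gamma\|\le\kappa\|\Delta y\|+\tfrac12\|\Delta\Gamma\|,\qquad\|\Delta x\|\le\kappa(\|\Delta y\|+\|\Delta\Gamma\|).\tag{3.5}$$

*Proof* Put $\mu=c_0^2/256$ and $E=[\frac12-\mu,\frac12+\mu]$. Fix an increasing piecewise linear homeomorphism $\sigma$ of $\mathbb R$ with $\sigma(0)=0$, $\sigma(t+1)=\sigma(t)+1$ and $\sigma([w_0,1-w_0])=E$.

Let $\chi$ be continuous and 1-periodic, equal to $t-\frac12$ on $E$, and linear between consecutive integer translates of $E$. Then $|\chi|\le\mu$, and its slopes lie in $[-4\mu,1]$. Apply $\sigma$ and $\chi$ coordinatewise. With $M'$ the first $\ell'$ columns of $M$, define

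$$a(x)=\sigma(x-Ms(x)),\qquad\Gamma(x)=\big(4c_0^{-2}M'^T\chi(a(x)),\ s(x)\big).$$

The size and Lipschitz bounds follow from Lemma 3.1.

If $\|\Delta a\|>\sqrt k/4$, then $\|\Delta y\|\ge\sqrt k/8\ge\|\Delta\gamma\|$. Otherwise, at most $k/4$ indices have $|\Delta a_i|\ge1/2$. By Lemma 3.1, at least $10k/32$ indices have both values of $a_i$ in $E+\mathbb Z$. So for at least $k/16$ indices, both values lie in the same translate of $E$.

Consequently $\Delta\chi(a)=\Lambda\Delta a$, where $\Lambda$ is diagonal with entries in $[-4\mu,1]$, at least $k/16$ of them equal to 1. Proposition 2.3 gives

$$M'^T\Lambda M'\succeq(c_0^2-4\mu)I\succeq\tfrac12c_0^2I.$$

On the other hand, $M'^T\Lambda M'\Delta\gamma=M'^T\Lambda\Delta y-M'^T\Delta\chi(a)$. Therefore

$$\tfrac12c_0^2\|\Delta\gamma\|\le\|\Delta y\|+\tfrac14c_0^2\|\Delta\Gamma\|.$$

This proves the first inequality in (3.5). The second follows from it and from $x=\sigma^{-1}(y-M\gamma)+Ms(x)$. □

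*Proof of Theorem 3.4*

*Step 1: the answers.* For integers $m,q\ge1$, put

$$\ell=mq,\qquad k=32mq,\qquad d=q+mk,\qquad r_j=2^{5-j}/\sqrt k.$$

Let $\Gamma_j$ be the map of Lemma 3.2 with $\ell'=jq$. For $x=(x_0,\dots,x_m)\in\mathbb R^q\times(\mathbb R^k)^m$, define $F(x)=(y_0,\dots,y_m)\in\mathbb R^d$ by

$$\gamma_1=h(x_0),\qquad y_0=x_0-\gamma_1,$$

$$y_j=r_j\,a(x_j/r_j)+M\gamma_j,\qquad\gamma_{j+1}=r_j\Gamma_j(x_j/r_j)\qquad(1\le j\le m).$$

One value of $F$ costs $2m+1$ evaluations of $h$. We have $\|\gamma_j\|\le2^{1-j}=r_j\sqrt k/16$. The block $y_j$ depends only on $x_{j-1}$ and $x_j$. Hence $F$ is $\kappa$-Lipschitz and $\|F(0)\|\le\kappa$. For regular $x$, also $\|F(x)\|\ge\|y_0\|>\varepsilon_1$.

Take two regular points, and put $G^2=\sum_{j=1}^{m+1}\|\Delta\gamma_j\|^2$. The first inequality in (3.5), applied to each block, gives

$$G\le\kappa\|\Delta F\|+\tfrac12G+2^{1-m}.$$

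The second inequality and $x_0=y_0+\gamma_1$ then give

$$\|\Delta x\|\le\kappa_1(\|\Delta F\|+2^{-m})$$

with an absolute constant $\kappa_1\ge1$. Choose $m=b+\lceil\log_2(2\kappa_1)\rceil$. Distinct grid points are at least $2^{-b}$ apart, so

$$\|\Delta x\|\le2\kappa_1\|\Delta F\|\quad\text{on the regular points of }2^{-b}\mathbb Z^d.\tag{3.6}$$

*Step 2: running the method.* Take $q=\lfloor n/(99m^2)\rfloor$, so that $33q\le d\le n/3$. The hypothesis $N\ge1$ forces $n/b^2\ge1/c$. For a small absolute $c$, we therefore have

$$q\ge q_0,\qquad(2m+1)(N+1)\le2^{c_1q}.$$

Add the origin as a first query. Answer each query $(x,z)\in\mathbb R^d\times\mathbb R^{n-d}$ with the germ of the translation sending it to $(F(x),z)$. This simulation is a deterministic method that evaluates $h$. By Proposition 2.2, we can fix $h$ so that the first components of all the queries $(x^i,z^i)$ are regular.

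*Step 3: a volume-preserving map with these answers.* We combine a random projection with the extension by shears used in [20]. Since $(N+1)^2e^{-d/15}<1$, (2.2) provides orthogonal coordinates $z=(\omega,\bar z)$, with $\omega\in\mathbb R^d$, such that

$$\|\omega^i-\omega^j\|\le3\|\bar z^i-\bar z^j\|\quad\text{for all }i,j.$$

Put $u^i=F(x^i)-x^i$ and prescribe

$$\phi_1(x^i,\bar z^i)=u^i-\omega^i,\qquad\phi_2(u^i)=u^i,\qquad\phi_3(F(x^i),\bar z^i)=\omega^i-u^i.$$

These maps are well defined and $\kappa$-Lipschitz; for $\phi_3$ this uses (3.6). Extend them by Proposition 2.1. Let $g$ perform, in order, the three shears

$$\omega\leftarrow\omega+\phi_1(x,\bar z),\qquad x\leftarrow x+\phi_2(\omega),\qquad\omega\leftarrow\omega+\phi_3(x,\bar z).$$

Then $g$ is smooth, volume-preserving and $\kappa$-bi-Lipschitz. Near each query it is the translation sending $(x^i,z^i)$ to $(F(x^i),z^i)$. The simulated run is therefore the true run on $g$. Every query has $\|g\|>\varepsilon_1$, and $\|g(0)\|\le\kappa$. □

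**Corollary 3.3** *Let $n$ be large and $b=\lceil2\log_2n\rceil$. Consider smooth volume-preserving $K_0$-bi-Lipschitz maps with $\|g(0)\|\le K_0$, accessed through a $b$-bit oracle. A randomized method finds a point with $\|g(x)\|<1/K_0$ in $O(n^5\log n)$ calls, with probability at least $2/3$. Every deterministic method needs $2^{\Omega(n/\log^2n)}$ calls.*

*Proof* Apply Theorem 3.1 with $J=1$, $R=2K_0^2$ and $r=\varepsilon=1/(4K_0)$. Then $\beta=O(n)$, $p=O(n^2)$ and $L=O(n\log n)$. Let $\tilde f(x)$ be the value of $\|g\|$ at the rounding of $x$ to the grid. Its error is at most $K_0\sqrt n\,2^{-b}\le1/\beta$. The rounded output has residual at most $3\varepsilon$. The lower bound is Theorem 3.4. □

## 4 Examples and comparison

**Example 4.1** Compositions of Lipschitz shears preserve volume, so Theorem 3.1 applies with $J=1$. Already for $g(x_1,x_2)=(x_1+1-|x_2|,x_2)$, the residual $\|g\|$ has a concave kink at the origin. It is not weakly convex, so the results of [5] do not apply.

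**Example 4.2** If $g$ is $K$-bi-Lipschitz and $Dg$ is $L$-Lipschitz, then $J_g(r)\le e^{2nKLr}$. Taking $r=\min\{\varepsilon,1/(nKL)\}$ gives a polynomial bound, although $J_g$ may be exponential. Mixed compositions are covered too, since $J_{g_1\circ g_2}(r)\le J_{g_1}(K_2r)J_{g_2}(r)$ when $g_2$ is $K_2$-bi-Lipschitz.

Table 1 compares the bounds for $f=\|g\|$ with bounded $f(0)$ and a small constant accuracy.

**Table 1 Numbers of oracle calls**

| Maps | Oracle | Randomized | Deterministic |
|---|---|---|---|
| $J_g\le J$, $2\le J\le2^n$, $K=7(10+\log J)^2$ | local, for $f$ | between $\Omega(J/\log^3J)$ and $J\cdot\mathrm{poly}(n)$ | $2^{\Omega(n)}$ |
| volume-preserving, fixed $K>1$ | local, for $f$ | $O(n^5\log n)$ | $2^{\Theta(n)}$ |
| volume-preserving, $K=K_0$ | $\lceil2\log_2n\rceil$-bit, for $g$ | $O(n^5\log n)$ | $2^{\Omega(n/\log^2n)}$ |

## 5 Concluding remarks

For bi-Lipschitz $g$ and a bounded initial sublevel set, the GSFP can be solved without inverting or differentiating $g$. A local bound on the variation of one scalar, the Jacobian determinant, replaces smoothness of the Jacobian matrix. With local access to the residual, the cost is linear in that bound up to polynomial factors, and this is attainable only with randomization.

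The polynomial factors have not been optimized. Two questions about direct access to $g$ are not settled here. Theorem 3.2 concerns the residual oracle, so it does not determine the best dependence on $J$ when $g$ can be evaluated. Theorem 3.4 is superpolynomial only for $b=o(\sqrt{n/\log n})$, and our proof does not cover queries of unlimited precision.
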